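# Critical Sample Size for Distributionally Robust Chance Constraints Built on Sample Moments of Gaussian and Related Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment ambiguity set is often calibrated by replacing the true moments with sample moments. We ask how large the sample size $N$ must be before the calibrated set resembles the true one, when all moments up to a fixed order $d$ of a $k$-dimensional random vector are matched exactly. The number of moments is of order $k^d$. For normal data and even $d\ge4$, we prove that the critical sample size is of order $k^{d-1}$, with no logarithmic factor. Below a small multiple of this size, the calibrated set contains only the empirical distribution with high probability, so the robust program coincides with sample average approximation. This part holds for all elliptical distributions with a density. Above this size, worst-case violation probabilities are reproduced with expected relative error $O(\sqrt{k^{d-1}/N})$, uniformly over all constraints. The expected total variation distance between the two ambiguity sets has exactly this order. This part holds for invertible affine images of i.i.d. factors that are Lipschitz functions of normal variables.

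**Key words.** Distributionally robust chance constraint, moment ambiguity set, sample complexity, nonnegative polynomials, stability analysis

## 1 Introduction

Consider the mathematical program with distributionally robust chance constraint

$$
\text{(MPDRCC)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad \inf_{Q\in\mathcal P}Q(g(x,\xi)\le0)\ge1-\beta. \tag{1.1}
$$

Here $\xi\in\mathbb R^k$ has true distribution $P$, and $\mathcal P$ consists of the distributions on a closed set $\Xi\supset\operatorname{supp}P$ whose moments up to order $d$ agree with those of $P$. Given an i.i.d. sample of size $N$ with empirical distribution $P_N$, let $\mathcal P_N$ be defined in the same way from $P_N$. We write MPDRCC$_N$ for the resulting program.

Guo, Xu and Zhang [13] showed how convergence of $\mathcal P_N$ to $\mathcal P$ passes to the robust probability function, the optimal value and the optimal solutions. For mean-variance sets they obtained this convergence in total variation, through the Hoffman lemma of Sun and Xu [24]. Convergence in total variation is particularly useful because it covers all constraint functions at once. Their constant is unspecified, however, so the result does not say how much data is needed, or what MPDRCC$_N$ does when there is too little. We answer both questions for moments of higher order.

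Moment ambiguity sets of higher order are studied in [5, 22]; see [19] for a survey. Finite-sample results have mainly concerned the first two moments [10, 11]. For $d=2$ and $\Xi=\mathbb R^k$, our question is one of covariance estimation, and order $k$ samples suffice for log-concave data [1]. For $d\ge4$ there are two natural guesses. Order $k^{d/2}$ samples, up to logarithms, control the $d$-th moments of all linear forms of log-concave data [14]. Counting the moments gives the sufficient size $k^d$. Neither guess gives the right order.

The closest results come from convex geometry and tensor decomposition. Blekherman [6] found the order of the volume radius of the normalized nonnegative forms. This bounds their Gaussian width from below, whereas we need a bound from above. Aubrun, Szarek and Ye [3] located an analogous threshold for entanglement, which concerns nonnegative biquadratic forms, up to a squared logarithm.

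On the side of small samples, sums of squares can certify that moments determine a generic atomic measure only for $O(k^{d/2})$ atoms. For random tensors of order three, exact convex recovery was proved for about $k^{17/16}$ components in [20] and about $k^{3/2}$ in [17]. Algebraic identifiability [9] reaches order $k^{d-1}$, but it only excludes other decompositions of the same length. An ambiguity set admits competitors with arbitrary support.

The main contributions of this paper are as follows.

- **Sharp rate of approximation of the ambiguity set.** Suppose that $\xi$ is an invertible affine image of i.i.d. factors, each a Lipschitz function of a normal variable. For even $d$ and $k\ge d$, the expected total variation Hausdorff distance between $\mathcal P_N$ and $\mathcal P$ is of order $\min\{1,\sqrt{k^{d-1}/N}\}$ (Theorem 3.1). The key step is a bound without logarithms on the Gaussian width of the nonnegative polynomials (Proposition 3.1).

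- **Collapse of the ambiguity set.** Suppose that $P$ is elliptical with a density, $d\ge4$ is even and $N\le c(d)k^{d-1}$. Then $\mathcal P_N=\{P_N\}$ with probability at least $1-1/k$ (Theorem 4.1). The proof constructs a nonnegative form whose zero set consists of order $k^{d-1}$ prescribed random lines (Theorem 4.2).

- **Stability of MPDRCC.** For normal data and even $d\ge4$, both results apply. MPDRCC$_N$ changes from sample average approximation into a consistent approximation of MPDRCC at $N\asymp k^{d-1}$ (Theorem 5.1). The change is visible even for one linear constraint on one coordinate (Example 5.1).

We use the following notation. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|\cdot\|$ is the operator norm. For a random element $Y$ of a normed space, $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The polynomials of degree at most $d$ on $\mathbb R^k$ form the space $\Pi_d$, and $Qh=\int h\,dQ$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and, under Assumption 2.1 below, on the function $\psi$. Throughout, $k,d\ge2$.

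## 2 Preliminaries

### 2.1 Comparison inequalities

We use three known facts.

**(G)** If $G,G'$ are centred Gaussian vectors with $\operatorname{Cov}G\preceq\operatorname{Cov}G'$, then $\mathbb E\varphi(G)\le\mathbb E\varphi(G')$ for convex $\varphi$. This follows from Jensen's inequality.

**(MP)** (Maurey–Pisier [23].) Let $G,G'$ be independent copies of a nondegenerate centred Gaussian vector. If $F$ is locally Lipschitz with values in a finite-dimensional normed space, then for $p\ge1$,
$$\|F(G)-\mathbb EF(G)\|_p\le\tfrac\pi2\|DF(G)G'\|_p.$$

**(H)** (Hypercontractivity; see [21, Section 3].) Let $Y_1,\dots,Y_k$ be independent centred random vectors with $\|b^TY_j\|_4\le K\|b^TY_j\|_2$ for all $b,j$. If a polynomial $r$ of degree at most $d$ is affine in each $Y_j$, then $\|r\|_4\le C(K,d)\|r\|_2$.

### 2.2 Random matrices

A *Gaussian array* is a family $\gamma=(\gamma_1,\dots,\gamma_N)$ of independent $N(0,I_k/k)$ vectors. We write $\gamma^1,\gamma^2,\dots$ for independent arrays and put $p_0=(2+\log k)^3$.

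**Lemma 2.1.** *Let $1\le p\le p_0$, and let $W_1,\dots,W_N$ be fixed positive semidefinite matrices of order at most $(k+1)^d$.*

*(a)* $\big\|\sum_iW_i\otimes\gamma_i\gamma_i^T\big\|_p\le C\big(k^{-1}\|\sum_iW_i\|+\max_i\|W_i\|\big)$.

*(b) If $N\le k^d$ and $Y$ has independent centred Gaussian rows with covariances $W_i$, then*
$$\|Y\|_p^2\le C\Big(\big\|\textstyle\sum_iW_i\big\|+\max_i\operatorname{tr}W_i+p_0\max_i\|W_i\|\Big).$$

*(c) If $N\le k^d$, $m\le d$ and $w_i\ge0$, then*
$$\Big\|\sum_iw_i\bigotimes_{l=1}^m\gamma_i^l(\gamma_i^l)^T\Big\|_p\le C\Big(k^{-m}\sum_iw_i+\max_iw_i\Big).$$

**Proof.** Part (a) uses the method of Haagerup and Thorbjørnsen [15] and Buchholz [7]. It suffices to take $p=\lceil p_0\rceil$ and $\max_i\|W_i\|=1$. Let $n=\lceil\|\sum_iW_i\|\rceil$. Wick's formula gives
$$\mathbb E\operatorname{tr}\prod_{l=1}^p\gamma_{i_l}\gamma_{i_l}^T=\sum_\pi c_\pi\mathbf 1\{l\mapsto i_l\text{ is constant on each block of }\pi\},$$
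where $\pi$ runs over partitions of $\{1,\dots,p\}$ and $c_\pi\ge0$ depends only on $\pi$ and $k$.

For fixed $\pi$, the sum of $W_{i_1}\cdots W_{i_p}$ over these indices has norm at most $n^{|\pi|}$. To see this, give each block an auxiliary tensor factor $\mathbb R^N$ and write the sum as a product of $p$ operators. A singleton contributes $\sum_iW_i$, of norm at most $n$. The first and last positions of a larger block contribute $\sum_iW_i\otimes e_i^T$ and $\sum_iW_i\otimes e_i$, each of norm at most $\sqrt n$. Its other positions contribute $\sum_iW_i\otimes e_ie_i^T$, of norm one. Hence
$$\mathbb E\operatorname{tr}\Big(\sum_iW_i\otimes\gamma_i\gamma_i^T\Big)^p\le(k+1)^d\sum_\pi c_\pi n^{|\pi|}=(k+1)^d\,\mathbb E\operatorname{tr}\Big(\sum_{i\le n}\gamma_i\gamma_i^T\Big)^p.$$
The usual norm bound for a Gaussian matrix bounds the last expectation by $k(C(n+k+p)/k)^p$. Taking $p$-th roots proves (a).

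For (b), Bandeira, Boedihardjo and van Handel [4] proved that a centred Gaussian matrix with dimensions at most $n$ satisfies $\mathbb E\|Y\|\le C(\sigma+v\log^{3/2}n)$. Here $\sigma^2=\max\{\|\mathbb EY^TY\|,\|\mathbb EYY^T\|\}$, and $v^2$ is the norm of the covariance matrix of the entries. In our case $v^2=\max_i\|W_i\|$. Gaussian concentration adds $C\sqrt p\,v$ for the $L^p$ norm.

Part (c) follows from (a) by induction on $m$, since $\|\max_i|\gamma_i|^2\|_p\le C$. ■

### 2.3 Problem setup

Let $\mathscr P$ be the distributions on $\Xi$ with finite moments of order $d$. Then
$$\mathcal P=\{Q\in\mathscr P:Qh=Ph\ \ \forall h\in\Pi_d\},\qquad \mathcal P_N=\{Q\in\mathscr P:Qh=P_Nh\ \ \forall h\in\Pi_d\}.$$
We write $\mathbb H_{TV}$ for the Hausdorff distance induced by the metric $\sup_E|Q(E)-Q'(E)|$. In both assumptions below, $\xi=\mu+B\zeta$ with $B$ invertible.

**Assumption 2.1 (Independent factors).** *The coordinates of $\zeta$ are $\psi(z_1),\dots,\psi(z_k)$, where the $z_j$ are independent standard normal variables and $\psi$ is a fixed nonconstant Lipschitz function.*

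**Assumption 2.2 (Uniform directions).** *Almost surely $\zeta\ne0$, and $\zeta/|\zeta|$ is uniform on the sphere.*

The first assumption covers normal, truncated normal and uniform factors. The second covers all elliptical distributions with a density. Nondegenerate normal distributions satisfy both. Since $\Pi_d$ is affinely invariant, we take $\xi=\zeta$ in the proofs.

Under Assumption 2.1, define
$$\mathcal K=\{h\in\Pi_d:h\ge0\text{ on }\operatorname{supp}P,\ Ph=1\},\qquad\delta_N=\sup_{h\in\mathcal K}|P_Nh-Ph|.$$
The next statement plays the role of the Hoffman lemma in [13, 24].

**Proposition 2.1.** *Under Assumption 2.1, $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le\delta_N$. Moreover, for every Borel set $E$,*
$$(1-\delta_N)\sup_{Q\in\mathcal P}Q(E)\le\sup_{Q\in\mathcal P_N}Q(E)\le(1+\delta_N)\sup_{Q\in\mathcal P}Q(E).$$

**Proof.** The support of $P$ has interior points. A linear functional that is strictly positive on $\mathcal K$ therefore lies in the interior of the dual of the cone of polynomials nonnegative on $\operatorname{supp}P$. This is also the interior of the convex cone generated by evaluations at points of $\operatorname{supp}P$. So the functional is represented by a positive measure on $\Xi$.

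For $\delta>\delta_N$, apply this to $P_N-(1-\delta)P$ and $(1+\delta)P-P_N$. We obtain measures $R,R'$ of mass $\delta$. If $Q\in\mathcal P$ and $\delta<1$, then $(1-\delta)Q+R\in\mathcal P_N$. If $Q\in\mathcal P_N$, then $(Q+R')/(1+\delta)\in\mathcal P$. Now let $\delta\downarrow\delta_N$. The conclusions that use $\delta<1$ are trivial when $\delta_N\ge1$. ■

## 3 Approximation of the ambiguity set

**Theorem 3.1 (Sharp rate of approximation).** *Let Assumption 2.1 hold.*

*(i) If $N\ge k^{d-1}$, then $\mathbb E\delta_N\le C\sqrt{k^{d-1}/N}$.*

*(ii) If $d$ is even and $k\ge d$, then for every $N\ge1$,*
$$c\min\Big\{1,\sqrt{k^{d-1}/N}\Big\}\le\mathbb E\,\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le C\min\Big\{1,\sqrt{k^{d-1}/N}\Big\}.$$

We normalize the factors to have mean zero and variance one. Let $\phi_0=1,\phi_1,\dots$ be their orthonormal polynomials. Expand $h=\sum_{|\alpha|\le d}h_\alpha\phi_\alpha$, where $\phi_\alpha(\xi)=\prod_j\phi_{\alpha_j}(\xi_j)$. The *Gaussian width* of $\mathcal C\subset\Pi_d$ is
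$$w(\mathcal C)=\mathbb E\sup_{h\in\mathcal C}\Big|\sum_{\alpha\ne0}h_\alpha G_\alpha\Big|,$$
with $G$ a standard Gaussian vector.

### 3.1 Width of the nonnegative polynomials

An empirical average of a nonnegative polynomial is nonnegative. We show that an average over only $O(k^{d-1})$ points already fluctuates at least as much as a Gaussian vector in all the moment directions. The reason is that each point can move in $k$ directions, and each partial derivative has degree $d-1$. Martingale embeddings were used in a related way for central limit theorems in [12].

**Proposition 3.1.** *Under Assumption 2.1, $w(\mathcal K)\le Ck^{(d-1)/2}$.*

**Proof.** Put $n=\dim\Pi_{d-1}$ and $q=\dim\Pi_d$. Let $B^1,\dots,B^M$ be independent standard Brownian motions in $\mathbb R^k$, where $M=\lceil C_1n\rceil$ and $C_1$ is a large constant. Define
$$m_l(s,y)=\mathbb E\phi_l\big(\psi(y+\sqrt{1-s}\,z_1)\big),\qquad h_s(y)=\sum_\alpha h_\alpha\prod_jm_{\alpha_j}(s,y_j).$$
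The formula
$$\sum_{\alpha\ne0}h_\alpha Y_{s,\alpha}=M^{-1/2}\sum_{i=1}^M\big(h_s(B_s^i)-Ph\big)$$
defines a centred martingale $Y_s$ in $\mathbb R^{q-1}$. Its rate of quadratic variation is the quadratic form
$$\Sigma_s(h)=M^{-1}\sum_i|\nabla h_s(B_s^i)|^2.$$

*Step 1. A lower bound on $\Sigma_s$.* Let $s\in[1/4,1/2]$. Gaussian smoothing is injective on functions of polynomial growth. Hence $1,m_1,\dots,m_d$ are linearly independent, and so are the space derivatives $m_1',\dots,m_d'$. By continuity in $s$, their Gram matrices under $N(0,s)$ are uniformly positive definite and their fourth moments are uniformly bounded. The functions $m_1,\dots,m_d$ are centred.

Write $\partial_jh_s=\sum_{l=1}^dm_l'(s,y_j)r_l$, where the $r_l$ do not depend on $y_j$. Terms involving different sets of the other coordinates are orthogonal. Within one such set, the Gram matrix is a tensor product of at most $d$ of the matrices above. Together with (H) applied to the $r_l$, this gives
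$$\|\partial_jh_s(B^1_s)\|_2^2\ge c\sum_{\alpha_j\ge1}h_\alpha^2,\qquad\|\partial_jh_s(B^1_s)\|_4\le C\|\partial_jh_s(B^1_s)\|_2.$$

We now use the small-ball method [18]. For fixed $s,j$, the functions $r=\partial_jh_s$ form a space of dimension at most $n$. The sets $\{|r|\ge\|r\|_2/2\}$ therefore have VC dimension $O(n)$. Each has probability at least $c$ by the Paley–Zygmund inequality. If $C_1$ is large, the VC inequality shows that, with probability at least $1-e^{-cM}$, all of them have empirical frequency at least $c/2$. Summing over $j$, we obtain a constant $c_0>0$ such that the event $E_s=\{\Sigma_s\succeq c_0^2I\}$ satisfies
$$\mathbb P(E_s^c)\le ke^{-cM}\le1/q.$$

*Step 2. Comparison with a Gaussian vector.* Let
$$\varphi(y)=\sup_{h\in\mathcal K}\Big(-\sum_{\alpha\ne0}h_\alpha y_\alpha\Big).$$
By (H) and Hölder's inequality, $\|h\|_2\le C\|h\|_1=C$ on $\mathcal K$. So $\varphi$ is convex and $C$-Lipschitz. It is nonnegative because $1\in\mathcal K$. Since $h_s\ge0$ for $h\in\mathcal K$, we have $\varphi(Y_{1/2})\le\sqrt M$.

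Let $W$ be an independent Brownian motion in $\mathbb R^{q-1}$, and put
$$\tilde Y_s=Y_s+c_0\int_{1/4}^s\mathbf 1_{E_t^c}\,dW_t.$$
Its rate of quadratic variation is at least $c_0^2I$, and $\mathbb E|\tilde Y_{1/2}-Y_{1/2}|^2\le c_0^2$.

The function $U(s,y)=\mathbb E\varphi(y+c_0\sqrt{1/2-s}\,G)$ is convex in $y$ and solves the backward heat equation with diffusion matrix $c_0^2I$. As in [16], Itô's formula shows that $U(s,\tilde Y_s)$ is a submartingale. With Jensen's inequality,
$$\tfrac{c_0}2\mathbb E\varphi(G)=U(\tfrac14,0)\le\mathbb EU(\tfrac14,Y_{1/4})\le\mathbb E\varphi(\tilde Y_{1/2})\le\sqrt M+C.$$
Finally, $w(\mathcal K)\le2\mathbb E\varphi(G)$. ■

### 3.2 From the width to sample moments

**Proposition 3.2.** *Under Assumption 2.1, for every bounded $\mathcal C\subset\Pi_d$ and $N\ge k^{d-1}$,*
$$\mathbb E\sup_{h\in\mathcal C}|P_Nh-Ph|\le Cw(\mathcal C)/\sqrt N.$$

**Proof.** Expanding in one coordinate at a time gives
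$$P|\nabla h|^2\le C\sum_j\sum_{\alpha_j\ge1}h_\alpha^2\le C\sum_{\alpha\ne0}h_\alpha^2. \tag{3.1}$$
Write the sample as $\xi^i=(\psi(z_{ij}))_j$. Let $M_m$ be the matrix with rows $b_i^m=(\phi_\alpha(\xi^i))_{|\alpha|\le m}$. We first show that
$$\mathbb E\|M_m\|^2\le CN\qquad(0\le m\le d-1). \tag{3.2}$$

This is clear for $m=0$, and $\|\mathbb EM_m\|^2=N$ for every $m$. Apply (MP) to $M_m$, and use (G) to replace $\psi'$ by the Lipschitz constant of $\psi$. The derivative becomes a constant multiple of the map $r\mapsto(\sqrt k\,\gamma_i^T\nabla r(\xi^i))_i$ on $\Pi_m$. By (3.1) and Lemma 2.1(a),
$$\mathbb E\|M_m\|^2\le C\big(N+\mathbb E\|M_{m-1}\|^2+k\,\mathbb E\max_i|b_i^{m-1}|^2\big).$$

We have $|b_i^{m-1}|^2\le(1+S_i)^{d-2}$, where $S_i=\sum_j\sum_{l=1}^d\phi_l(\xi^i_j)^2$. This is a sum of $k$ i.i.d. terms with all moments finite. So $\mathbb ES_i=dk$ and $\|S_i-dk\|_{2d-2}\le C\sqrt k$. It follows that
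$$\|\max_i(1+S_i)\|_{2d-2}\le C\big(k+N^{1/(2d-2)}\sqrt k\big)\le CN^{1/(d-1)}.$$
Thus $k\,\mathbb E\max_i|b_i^{m-1}|^2\le CN$, and (3.2) follows by induction.

Now apply (MP) to the empirical process. Its derivative is
$$h\mapsto N^{-1}\sum_{i,j}\psi'(z_{ij})\,\partial_jh(\xi^i)\,z'_{ij}.$$
Given the sample, this is a Gaussian linear functional. By (3.1), its variance is at most $CN^{-2}\|M_{d-1}\|^2\sum_{\alpha\ne0}h_\alpha^2$. The conclusion follows from (G) and (3.2). ■

**Proof of Theorem 3.1.** Propositions 2.1, 3.1 and 3.2 give part (i) and the upper bound in part (ii).

For the lower bound, choose a finitely supported distribution on the support of one factor with the same first $d$ moments. Its $k$-fold product $Q_0$ belongs to $\mathcal P$. The polynomial $b(\xi)=(1+|\xi|^2/k)^{d/2}$ is at most a constant $C_0$ on $\operatorname{supp}Q_0$. Let
$$\mathcal C=\{h\in\Pi_d:0\le h\le2b\text{ on }\mathbb R^k\}.$$
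For $h\in\mathcal C$ and $Q\in\mathcal P_N$, we have $(Q_0-Q)\min\{h,2C_0\}\ge Ph-P_Nh$. Hence
$$2C_0\,\mathbb H_{TV}(\mathcal P_N,\mathcal P)\ge\sup_{h\in\mathcal C}(Ph-P_Nh). \tag{3.3}$$
The expectation of the right side is nonincreasing in $N$, by averaging over subsamples. So we may assume $N\ge k^{d-1}$.

For $d$-element sets $S\subset\{1,\dots,k\}$, put $\xi^S=\prod_{j\in S}\xi_j$ and $Y_S=P_N\xi^S$. Let
$$r(u)=\sum_SY_Su^S,\qquad R=\max_{|u|=1}|r(u)|.$$
A fourth-moment bound gives $\mathbb E|Y_S|\ge c/\sqrt N$, so $(\mathbb E|Y|)^2\ge ck^d/N$. The coefficients of the polynomials $\sum_Su^S\xi^S$ are $d$-Lipschitz in the unit vector $u$. By the Sudakov–Fernique inequality, these polynomials have width at most $C\sqrt k$. Proposition 3.2 gives $\mathbb ER\le C\sqrt{k/N}$.

The polynomial $h=b-k^{-d/2}r/R$ belongs to $\mathcal C$, with the convention $0/0=0$. By the Cauchy–Schwarz inequality,
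$$\mathbb E(Ph-P_Nh)=k^{-d/2}\,\mathbb E\frac{|Y|^2}R\ge k^{-d/2}\frac{(\mathbb E|Y|)^2}{\mathbb ER}\ge c\sqrt{k^{d-1}/N}.$$
Together with (3.3), this completes the proof. ■

## 4 Collapse of the ambiguity set

For normal data and even $d\ge4$, Theorem 3.1 says that $\mathcal P_N$ is inaccurate below the critical size. We now show that it then contains no ambiguity at all.

**Theorem 4.1 (Collapse to the empirical distribution).** *Let $d\ge4$ be even and let Assumption 2.2 hold. There is $c=c(d)>0$ such that, if $1\le N\le ck^{d-1}$, then $\mathcal P_N=\{P_N\}$ with probability at least $1-1/k$.*

This will follow from a statement about forms.

**Theorem 4.2 (Nonnegative forms with prescribed random zeros).** *For even $d\ge4$ there are $\epsilon>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $N=\lfloor\epsilon^2k^{d-1}\rfloor$, and let $a_1,\dots,a_N$ be independent uniform unit vectors in $\mathbb R^k$. With probability at least $1-1/k$, some nonnegative form of degree $d$ has zero set exactly $\bigcup_i\mathbb Ra_i$.*

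As in super-resolution [8], we place a peaked kernel at each point and then correct the values and gradients. The difficulty is to bound the correction on the whole sphere, since its coefficients depend on all the points. We do this by controlling their Lipschitz dependence on the points.

Throughout this section, $\epsilon$ is small in terms of $d$, and $k$ is large in terms of $d$ and $\epsilon$. The constants $C$ do not depend on $\epsilon$. We put $a=(a_1,\dots,a_N)$ and $\ell=\sqrt{\log(3/\epsilon)}$.

### 4.1 Harmonic tensors and decoupling

We identify a symmetric $m$-tensor $T$ with the form $T(u)=\langle T,u^{\otimes m}\rangle$ and put $\|T\|_S=\max_{|u|=1}|T(u)|$. By polarization, $C\|T\|_S$ bounds the norm of $T$ as a multilinear form.

Let $\mathcal H_m$ be the traceless symmetric $m$-tensors, that is, the harmonic forms. Let $\mathsf P_m$ be the orthogonal projection of $(\mathbb R^k)^{\otimes m}$ onto $\mathcal H_m$. Contractions of an element of $\mathcal H_m$ with vectors are again harmonic. For $m\ge1$, the space $\mathcal H_m$ has no nonzero orthogonally invariant element. Thus
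$$\mathsf P_m(J\otimes Y)=0\quad\text{if $J$ is orthogonally invariant of positive order.} \tag{4.1}$$

Write $\mathsf P_d=\operatorname{Sym}-\mathsf R$, where $\operatorname{Sym}$ is symmetrization and $\mathsf R$ is an orthogonal projection. For $j\ge1$, the operator $T\mapsto\operatorname{Sym}(I\otimes\operatorname{tr}T)$ has eigenvalue $2j(k+2d-2j-2)/(d(d-1))\ge ck$ on $|u|^{2j}\mathcal H_{d-2j}$. Hence
$$|\mathsf RY|\le Ck^{-1/2}\max_{l<l'}|\operatorname{tr}_{ll'}Y|, \tag{4.2}$$
where $\operatorname{tr}_{ll'}$ contracts positions $l$ and $l'$.

For a unit vector $u$, let $Z_u=\mathsf P_du^{\otimes d}$. Solving Laplace's equation gives
$$Z_u(y)=\sum_{j=0}^{d/2}c_j(u^Ty)^{d-2j}|y|^{2j},\qquad c_0=1,\quad|c_j|\le Ck^{-j}.$$
So for $|y|=1$ and $t=u^Ty$,
$$|Z_u(y)-t^d|\le\frac Ck,\quad|Z_u(y)|\le C\Big(t^2+\frac1k\Big)^{d/2},\quad|\nabla Z_u(y)|\le C\Big(t^2+\frac1k\Big)^{(d-1)/2}. \tag{4.3}$$

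Derivatives with respect to $a$ are taken on the product of spheres. Let $\bar\gamma$ be the tangential projection of an independent Gaussian array. For Lipschitz $F$ and $1\le p\le p_0$,
$$\|F(a)-\mathbb EF(a)\|_p\le C\|DF(a)\bar\gamma\|_p. \tag{4.4}$$
Indeed, write $a_i=\gamma_i'/|\gamma_i'|$ and apply (MP). The Gaussian rotation in its proof almost surely avoids the singularities $\gamma_i'=0$. By (G), the normalization costs the factor $\max_i|\gamma_i'|^{-1}$. This factor is independent of $a$ and has bounded $L^{p_0}$ norm.

Call a smooth map $a\mapsto\lambda=(\lambda_1,\dots,\lambda_N)\in(\mathbb R^k)^N$ a *field* if it commutes with three operations: a common orthogonal transformation of all vectors, a permutation of the indices, and a change of sign of one vector. The identity $\lambda=a$ is a field. For a field, put
$$L=\|D\lambda(a)\|,\qquad s=\max_i|\lambda_i|,\qquad\bar s=(\mathbb E|\lambda_1|^2)^{1/2}.$$
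Apply (4.4) to $\lambda_1$, which is centred, and to $(|\lambda_i|)_i$ in the maximum norm. For $2\le p\le p_0$ this gives
$$\bar s\le C\|L\|_p,\qquad\|s\|_p\le\bar s+C\sqrt{p_0/k}\,\|L\|_p. \tag{4.5}$$

The next lemma iterates (4.4), in the manner of [2].

**Lemma 4.1 (Decoupling).** *Let $\lambda$ be a field, and let $\mathcal B$ be an $m$-linear map into a normed space, with $m\le2d$. Suppose that $\mathcal B(\lambda,a,\dots,a)$ is centred, and remains so when any proper subset of its arguments is replaced by constants. If $1/p'=1/p+1/p_0\le1$, then*
$$\|\mathcal B(\lambda,a,\dots,a)\|_{p'}\le C\|L\|_p\,\|\mathcal B(\gamma^1,\dots,\gamma^m)\|_{p_0}.$$
*For $\lambda=a$ one may take $p=\infty$ and $L=1$.*

**Proof.** Apply (4.4), the product rule and the triangle inequality. In each resulting term, one argument has become $\bar\gamma$ or $D\lambda(a)\bar\gamma$. Conditionally on $a$, (G) replaces it by $\gamma$ or $L\gamma$, respectively. In the second case, remove $L$ by Hölder's inequality. Repeat, conditionally on the arrays already introduced. The factor $L$ arises exactly once along each branch. ■

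Let $\Psi_m(\lambda)$ be the matrix with rows $\mathsf P_m(\lambda_i\otimes a_i^{\otimes(m-1)})$. By (4.1), Lemma 4.1 applies to it. With Lemma 2.1(c),
$$\|\Psi_m(\lambda)\|_{p'}\le C(1+N/k^m)^{1/2}\|L\|_p,\qquad1\le m\le d-1. \tag{4.6}$$

### 4.2 The interpolation operator

Define $A:\mathcal H_d\to(\mathbb R^k)^N$ by $(AT)_i=\nabla T(a_i)/d$. Its adjoint is
$$A^*\lambda=\mathsf P_d\sum_i\lambda_i\otimes a_i^{\otimes(d-1)}.$$
Write $AA^*=\Delta+O$, where $\Delta$ is the block diagonal part. By symmetry and (4.2), its blocks are
$$\Delta_i=\alpha_0(I-a_ia_i^T)+\alpha_1a_ia_i^T,$$
with constants satisfying $|\alpha_0-1/d|+|\alpha_1-1|\le C/k$.

**Proposition 4.1.** $\|O\|_{p_0}\le C\epsilon$.

**Proof.** In this proof, $Y\lesssim b$ means $\|Y\|_{p_0}\le Cb$. The block $O_{ij}$, for $i\ne j$, is multilinear in $d-1$ copies of $a_i$ and $d-1$ copies of $a_j$. Independence and (4.1) verify the hypothesis of Lemma 4.1. Deleting the block diagonal of a matrix at most doubles its norm. It therefore suffices to bound $U^*\mathsf P_dU'$, where
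$$U\mu=\sum_i\mu_i\otimes\gamma_i^1\otimes\cdots\otimes\gamma_i^{d-1}$$
and $U'$ is an independent copy of $U$.

*Step 1. The part $\mathsf R$.* Lemma 2.1(c) gives $\|\operatorname{tr}_{ll'}U\|^2\lesssim\epsilon^2k$. If $\mu_i$ is contracted with $\gamma_i^1$, use $m=d-2$ and $w_i=|\gamma_i^1|^2$. If $\gamma_i^1$ is contracted with $\gamma_i^2$, use $m=d-3$ and $w_i=\langle\gamma_i^1,\gamma_i^2\rangle^2$. In this case $\sum_iw_i\lesssim N/k$ and $\max_iw_i\lesssim1$. By (4.2) and independence, $\|U^*\mathsf RU'\|\lesssim\epsilon^2$.

*Step 2. The part $\operatorname{Sym}$.* After relabelling the arrays, each permutation contributes one of the two bilinear forms
$$\sum_{i,j}K_{ij}(u_i^Tv_j)(\mu_i^T\nu_j),\qquad\sum_{i,j}K_{ij}(\mu_i^Tv_j)(u_i^T\nu_j). \tag{4.7}$$
Here $u,v$ are Gaussian arrays and $K=\Gamma\Gamma'^T$. The rows of $\Gamma$ and $\Gamma'$ are tensor products of $d-2$ Gaussian vectors, and all arrays are independent.

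By Lemma 2.1(c), $\|\Gamma\|^2,\|\Gamma'\|^2\lesssim\epsilon^2k$. Thus $\|K\|^2\lesssim\epsilon^4k^2$, and the largest squared row or column norm of $K$ is $\lesssim\epsilon^2k$. Gaussian moment bounds give $\max_{ij}K_{ij}^2\lesssim(p_0/k)^{d-2}\le\epsilon^2$. We have used that a maximum over polynomially many indices costs only a constant in $L^{p_0}$.

Let $W_i$ be the Gram matrix of the vectors $K_{ij}v_j$, $j\le N$. It has rank at most $k$. Applying Lemma 2.1(a) to $v$ gives
$$\max_i\|W_i\|=\max_i\Big\|\sum_jK_{ij}^2v_jv_j^T\Big\|\lesssim\epsilon^2,$$
$$\Big\|\sum_iW_i\Big\|=\Big\|\sum_jK_{\cdot j}K_{\cdot j}^T\otimes v_jv_j^T\Big\|\lesssim\epsilon^2k.$$

Now condition on $K$ and $v$. The matrix $(K_{ij}u_i^Tv_j)$ has independent Gaussian rows with covariances $W_i/k$. So the first form in (4.7) has norm $\lesssim\epsilon$ by Lemma 2.1(b). The squared norm of the second form is $\|\sum_iW_i\otimes u_iu_i^T\|$, which is $\lesssim\epsilon^2$ by Lemma 2.1(a). ■

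### 4.3 Estimates for fields

We need to separate the few points close to a direction $u$ from the others. Put $t_i=u^Ta_i$ and $\tau=k^{-1/5}$. Choose a smooth even cutoff $0\le\chi\le1$ that equals one on $[-\tau,\tau]$, vanishes outside $[-2\tau,2\tau]$ and satisfies $|\chi'|\le2/\tau$. Fix an $\epsilon$-net $\mathcal N$ of the sphere with at most $(3/\epsilon)^k$ points. Define
$$\kappa=\sup_{|u|=1}\sum_{|t_i|>\tau}t_i^2,\qquad V=\max_{u\in\mathcal N}\sum_{|t_i|\le2\tau}(t_i^2+1/k)^{d-1}.$$
We claim that
$$\mathbb P(\kappa>1+2k^{-1/20})\le N^2e^{-k^{1/10}/2},\qquad\|\kappa\|_{p_0}\le2,\qquad\|V\|_{p_0}\le C\epsilon^2. \tag{4.8}$$

Outside an event of the stated probability, $|a_i^Ta_j|\le k^{-9/20}$ for all $i\ne j$. Any set of at most $2k^{2/5}$ points then has a Gram matrix of norm at most $1+2k^{-1/20}$. This forces the number of indices with $|t_i|>\tau$ below $\lfloor2k^{2/5}\rfloor$ and proves the first bound. The second follows because $\kappa\le N$ always.

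For fixed $u$, the summands in $V$ are independent, are at most $Ck^{-6/5}$, and have total mean at most $C\epsilon^2$. Chernoff's inequality gives
$$\mathbb P(V>C\epsilon^2+z)\le(3/\epsilon)^ke^{-czk^{6/5}},$$
which proves the third bound.

The point of the next proposition is that the Lipschitz constant enters with a small coefficient.

**Proposition 4.2.** *Let $\lambda$ be a field, $p\le p_0$ and $1/p'=1/p+1/p_0\le1/2$. Put $y=\bar s+\sqrt\epsilon\,\|L\|_p$. Then*
$$\|\Psi_{d-1}(\lambda)\|_{p'}\le Cy,\qquad\big\|\,\|A^*\lambda\|_S\big\|_{p'}\le C\ell y.$$

**Proof.** *Step 1. The first bound.* Let $\Phi=\Psi_{d-1}(\lambda)$, with rows $\Phi_j$. Put
$$\Theta=(L+s)\Big(\frac{\|\Psi_{d-2}(a)\|}{\sqrt k}+\frac{\|\Psi_{d-3}(a)\|}k\Big)+\frac{\|\Psi_{d-2}(\lambda)\|}{\sqrt k}+\frac{\|\Psi_{d-3}(\lambda)\|}k.$$
By (4.5) and (4.6),
$$\|\Theta\|_{p'}\le C\epsilon\|L\|_p,\qquad\|\Phi\|_{p'}+\|s\|_{p'}\le C\|L\|_p. \tag{4.9}$$

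Changing the sign of $a_j$ changes the sign of row $j$ of $\Phi$ and of no other row. Hence $\mathbb E\Phi\Phi^T$ is diagonal, with norm at most $\bar s^2$.

Apply (4.4) and (G) to $\Phi\Phi^T$. Its fluctuation is bounded in terms of two matrices of the form
$$Y_{ij}=\langle\gamma_i\otimes\omega_i,\Phi_j\rangle=\gamma_i^T\Phi_j\omega_i.$$
The $\omega_i$ are the rows of $L\Psi_{d-2}(a)$ or of $\Psi_{d-2}(\lambda)$, and $\Phi_j$ is viewed as a map from $\mathcal H_{d-2}$ to $\mathbb R^k$. Given $a$, the rows of $Y$ are independent Gaussian vectors. Their covariances satisfy $b^TW_ib=k^{-1}|\sum_jb_j\Phi_j\omega_i|^2$. Therefore
$$\Big\|\sum_iW_i\Big\|\le\Theta^2\|\Phi\|^2,\qquad\|W_i\|\le k^{-1}(L+s)^2\|\Phi\|^2.$$

To bound the traces, let $\omega\in\mathcal H_{d-2}$. The harmonic projection of $(e^Tu)\omega(u)$ is $(e^Tu)\omega(u)-|u|^2\partial_e\omega(u)/(k+2d-6)$. Differentiating at $a_j$ in the direction $\lambda_j$ gives
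$$(d-1)\Phi_j\omega=\lambda_j\omega(a_j)+a_j\partial_{\lambda_j}\omega(a_j)-\frac{2(\lambda_j^Ta_j)\nabla\omega(a_j)+\partial_{\lambda_j}\nabla\omega(a_j)}{k+2d-6}.$$
The sums of squares of these four terms are controlled by $\Psi_{d-2}(a)$, $\Psi_{d-2}(\lambda)$, $\Psi_{d-3}(a)$ and $\Psi_{d-3}(\lambda)$, respectively. Thus $\sum_j|\Phi_j\omega|^2\le Ck\Theta^2|\omega|^2$, and $\operatorname{tr}W_i\le C\Theta^2(L+s)^2$.

Lemma 2.1(b), the Cauchy–Schwarz inequality and (4.9) now give
$$\|\Phi\|_{p'}^2=\|\Phi\Phi^T\|_{p'/2}\le\bar s^2+C\big(\epsilon+\sqrt{p_0/k}\big)\|L\|_p^2\le Cy^2.$$

*Step 2. The second bound.* We have $(A^*\lambda)(u)=d^{-1}\sum_i\lambda_i^T\nabla Z_u(a_i)$, and this is centred by (4.1). Let
$$F_u=d^{-1}\sum_i\chi(t_i)\lambda_i^T\nabla Z_u(a_i).$$
By (4.3), $|(A^*\lambda)(u)-F_u|\le Cs\kappa$. In particular, $|\mathbb EF_u|\le C\,\mathbb E(s\kappa)$. For $u\in\mathcal N$,
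$$\|DF_u\|\le C\big(L\sqrt V+\|\Phi\|+s\sqrt\kappa\big).$$
The three terms come from differentiating $\lambda$, $\nabla Z_u$ and $\chi$. For the first and third, use (4.3). For the second, the contractions of $Z_u$ with coordinate vectors lie in $\mathcal H_{d-1}$, and $|Z_u|\le1$. Hence $\sum_i|\nabla^2Z_u(a_i)\lambda_i|^2\le C\|\Phi\|^2$.

Given $a$, the variable $DF_u\bar\gamma$ is Gaussian with variance $\|DF_u\|^2/k$. Also $\log|\mathcal N|\le k\ell^2$. So (4.4) in the maximum norm yields
$$\Big\|\max_{u\in\mathcal N}|F_u-\mathbb EF_u|\Big\|_{p'}\le C\ell\,\big\|L\sqrt V+\|\Phi\|+s\sqrt\kappa\big\|_{p'}\le C\ell y,$$
by (4.5), (4.8) and Step 1. Likewise $\|s\kappa\|_{p'}\le Cy$. Finally, $\|T\|_S\le2\max_{\mathcal N}|T|$ for every form of degree $d$ when $\epsilon$ is small. ■

### 4.4 Construction of the form

**Proof of Theorem 4.2.** Define fields by $\lambda^0=a$ and
$$\lambda^{j+1}=-\Delta^{-1}O\lambda^j=\lambda^j-\Delta^{-1}AA^*\lambda^j.$$

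*Step 1. The corrections are small.* Let $J=\lceil\log k\rceil$ and $p_j=p_0/(2j+1)$. Attach the index $j$ to the quantities belonging to $\lambda^j$, and put $y_j=\bar s_j+\sqrt\epsilon\,\|L_j\|_{p_j}$. Exchangeability and Proposition 4.1 give
$$\bar s_j\le\big\|\,\|\Delta^{-1}O\|^j\big\|_2\le(C\epsilon)^j\qquad(j\le J).$$

Let a dot denote differentiation in a tangent direction $\dot a$, and write $T_j=A^*\lambda^j$. Then
$$\dot\lambda^{j+1}=-\Delta^{-1}O\dot\lambda^j+\Delta^{-1}\dot\Delta\Delta^{-1}AT_j-\Delta^{-1}\dot AT_j-\Delta^{-1}A\dot A^*\lambda^j.$$
The $i$-th blocks of the two middle terms have norm at most $C\|T_j\|_S|\dot a_i|$. Also
$$|\dot A^*\lambda^j|\le C\|\Psi_{d-1}(\lambda^j)\|\,|\dot a|,\qquad\|A\|^2\le1+\|O\|.$$
Hence
$$L_{j+1}\le C\big(\|O\|L_j+\|T_j\|_S+(1+\|O\|)\|\Psi_{d-1}(\lambda^j)\|\big).$$

Propositions 4.1 and 4.2 and Hölder's inequality give $\|L_{j+1}\|_{p_{j+1}}\le C\ell y_j$. Therefore
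$$y_{j+1}\le(C\epsilon)^{j+1}+C\ell\sqrt\epsilon\,y_j,\qquad y_0\le2.$$
For small $\epsilon$, induction gives $y_j\le2\epsilon^{j/3}$ for $j\le J$. All the exponents used exceed $\log k$. By Proposition 4.2,
$$\Big\|\sum_{j=1}^J\|T_j\|_S\Big\|_{\log k}\le C\ell\epsilon^{1/3}. \tag{4.10}$$

*Step 2. The main term.* We have $T_0(u)=\sum_iZ_u(a_i)$. Put
$$F_u^0=\sum_i\chi(t_i)Z_u(a_i),\qquad\sigma(u)=\sum_i(1-\chi(t_i))t_i^d.$$
By (4.3), $\|DF_u^0\|\le C\sqrt V$ on $\mathcal N$. Since $Z_u(a_i)$ is centred and at most one in absolute value, $|\mathbb EF_u^0|\le N\,\mathbb P(|t_1|>\tau)\le\epsilon$. As before, (4.4) gives
$$\big\|\max_{\mathcal N}|F_u^0|\big\|_{p_0}\le C\ell\epsilon. \tag{4.11}$$
Moreover, $|T_0(u)-F_u^0-\sigma(u)|\le C\kappa/(k\tau^2)$. The function $\sigma$ is at most $\kappa$ and is $C\kappa$-Lipschitz on the sphere.

Apply Markov's inequality with exponent $\log k$ to Proposition 4.1, (4.10) and (4.11). With probability at least $1-1/k$, the three random quantities obey their stated bounds up to a factor $e^2$, and $\kappa\le1+2k^{-1/20}$. We work on this event, where $\|\Delta^{-1}O\|\le e^{-d}$ for small $\epsilon$.

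The series $T=\sum_{j\ge0}T_j$ converges. Its terms with $j>J$ have total norm at most $C\sqrt Ne^{-dJ}\le C/k$. Thus $|T-\sigma|\le C\ell\epsilon^{1/3}$ on $\mathcal N$. This implies $\|T\|_S\le C$, so $T$ is also $C$-Lipschitz on the sphere. For small $\epsilon$ we conclude that
$$|T(u)-\sigma(u)|\le\eta:=\epsilon^{1/4}\qquad(|u|=1). \tag{4.12}$$
Summing the series gives $AT=\Delta a=\alpha_1a$. So every $a_i$ is a critical point of $T$ on the sphere, with value $\alpha_1$.

*Step 3. These are the only maxima.* Take a great circle $u(\theta)=a_i\cos\theta+e\sin\theta$, and put $r(\theta)=T(u(\theta))-\cos^d\theta$. For $|\theta|\le1$,
$$0\le\sigma(u(\theta))-\cos^d\theta\le(\kappa-\cos^2\theta)^2\le\theta^4+\eta.$$
By (4.12), $|r(\theta)|\le\theta^4+2\eta$. Also $r'(0)=0$ and $|r'''|\le C$. Taylor's formula at $\theta=\eta^{1/3}$ gives $|r''(0)|\le C\eta^{1/3}$. Hence
$$T(u(\theta))-\alpha_1\le\cos^d\theta-1+C\eta^{1/3}\theta^2+C|\theta|^3<0$$
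for $0<|\theta|\le\theta_0$, where $\theta_0>0$ depends only on $d$ and $\epsilon$ is small. Since $T$ is even, the same holds near $-a_i$.

If $u$ is at angle at least $\theta_0$ from all the points $\pm a_i$, then
$$T(u)\le\kappa\cos^{d-2}\theta_0+\eta<\alpha_1.$$
The form $\alpha_1|u|^d-T(u)$ therefore has the required properties. ■

**Proof of Theorem 4.1.** First take $k$ and $N$ as in Theorem 4.2, with $a_i=\xi^i/|\xi^i|$. The form constructed there has zero mean under $P_N$. So every $Q\in\mathcal P_N$ is supported on the lines $\mathbb R\xi^i$.

Let $Q_i$ be the restriction of $Q$ to $\{t\xi^i:t\ne0\}$, regarded as a measure in $t$. For small $\epsilon$, the number $N$ is at most the dimension of the symmetric $(d-1)$-tensors. Hence, for $m=d-1$ and $m=d$, the tensors $a_i^{\otimes m}$ are almost surely linearly independent. Matching the moments of these two orders gives
$$\int t^{d-1}dQ_i=\int t^ddQ_i=1/N.$$
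Consequently,
$$\sum_i\int\big((d-1)t^d-dt^{d-1}+1\big)\,dQ_i=\sum_iQ_i(\mathbb R)-1\le0.$$
The integrand is nonnegative and vanishes only at $t=1$. Thus $Q=P_N$.

If $P_N$ is determined by its moments, so is the empirical distribution of any subsample. Otherwise we could replace that part of $P_N$ without changing the moments. This covers smaller $N$. Finally, decrease $c$ so that the statement is empty for $k<k_0$. ■

## 5 Stability analysis of MPDRCC$_N$

Let $H(x)=\{\xi\in\Xi:g(x,\xi)\le0\}$, which we only require to be a Borel set. Put
$$v(x)=\inf_{Q\in\mathcal P}Q(H(x)),\qquad v_N(x)=\inf_{Q\in\mathcal P_N}Q(H(x)).$$
Write $\mathcal F(\beta)=\{x\in X:v(x)\ge1-\beta\}$ and $\vartheta(\beta)=\inf_{\mathcal F(\beta)}f$. Define $\mathcal F_N(\beta)$ and $\vartheta_N(\beta)$ in the same way from $v_N$.

**Theorem 5.1 (The two regimes of MPDRCC$_N$).** *Each conclusion below holds simultaneously for all $f,g,X$ and $\beta$.*

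*(i) Let $d\ge4$ be even, let Assumption 2.2 hold, and let $N\le ck^{d-1}$. With probability at least $1-1/k$,*
$$v_N(x)=P_N(H(x))\quad\text{for all }x.$$

*(ii) Let Assumption 2.1 hold, let $\delta,\eta\in(0,1)$, and let $N\ge Ck^{d-1}/(\delta\eta)^2$. With probability at least $1-\eta$,*
$$|v_N(x)-v(x)|\le\delta\,(1-v(x))\quad\text{for all }x,$$
$$\mathcal F\Big(\frac\beta{1+\delta}\Big)\subset\mathcal F_N(\beta)\subset\mathcal F\Big(\frac\beta{1-\delta}\Big),\qquad\vartheta\Big(\frac\beta{1-\delta}\Big)\le\vartheta_N(\beta)\le\vartheta\Big(\frac\beta{1+\delta}\Big).$$
*In particular, every feasible point of MPDRCC$_N$ has true violation probability at most $\beta/(1-\delta)$.*

**Proof.** Part (i) follows from Theorem 4.1. For part (ii), Theorem 3.1(i) and Markov's inequality give $\delta_N\le\delta$ with probability at least $1-\eta$. Apply Proposition 2.1 to $E=\Xi\setminus H(x)$. The inclusions and the bounds on the optimal value follow. The last statement uses $P\in\mathcal P$. ■

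The sample size in part (ii) does not depend on the risk level, the number of constraints or the dimension of $x$. The next example shows that its dependence on $k$ is not merely the price of uniformity over all constraints.

**Example 5.1.** Let $P=N(0,I_k)$, $\Xi=\mathbb R^k$, $d=4$ and $\beta=0.01$. Minimize $x\in[2,10]$ subject to the robust chance constraint on $\xi_1\le x$. The first marginals of $\mathcal P$ are all the distributions with the first four normal moments. The classical Chebyshev–Markov bound gives
$$1-v(x)=\frac1{1+x^2+(x^2-1)^2/2}=\frac2{3+x^4}.$$
So $\vartheta=197^{1/4}\approx3.75$ for every $k$.

If $N/k^3\to\infty$, then $\vartheta_N$ converges to this value in probability. If $N\to\infty$ with $N\le ck^3$, then $\vartheta_N$ converges instead to the normal quantile, approximately $2.33$. In the second regime the moments of $\xi_1$ are estimated consistently. It is the mixed moments with the unused coordinates that remove the robustness.

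Some assumption on $P$ is needed for the saving of one power of $k$.

**Example 5.2.** Let $d\ge4$ and $\Xi=\mathbb R^k$. Let $P$ be uniform on the binary vectors with exactly $d$ ones. The nonnegative quartic
$$\sum_j\xi_j^2(1-\xi_j)^2+\Big(\sum_j\xi_j-d\Big)^2$$
forces every member of $\mathcal P$ or $\mathcal P_N$ onto these vectors. The moments $Q\xi^S$ with $|S|=d$ then determine all the masses. Hence $\mathcal P=\{P\}$, $\mathcal P_N=\{P_N\}$ and
$$\mathbb H_{TV}(\mathcal P_N,\mathcal P)\ge1-N\Big/\binom kd.$$

**Remark 5.1.** The theorems fix $d$ and identify the order of the critical sample size. They do not identify a critical constant. They also concern exact matching of moments. For normal data and even $d\ge4$, Theorem 5.1(i) shows that below the critical size any robustness must come from loosening the moment equations or relaxing the moment problem.

## References

[1] R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, *J. Amer. Math. Soc.*, 23, 2010.

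[2] R. Adamczak and P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, *Probab. Theory Related Fields*, 162, 2015.

[3] G. Aubrun, S. Szarek and D. Ye, Entanglement thresholds for random induced states, *Comm. Pure Appl. Math.*, 67, 2014.

[4] A. Bandeira, M. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.*, 234, 2023.

[5] D. Bertsimas and I. Popescu, Optimal inequalities in probability theory: a convex optimization approach, *SIAM J. Optim.*, 15, 2005.

[6] G. Blekherman, There are significantly more nonnegative polynomials than sums of squares, *Israel J. Math.*, 153, 2006.

[7] A. Buchholz, Operator Khintchine inequality in non-commutative probability, *Math. Ann.*, 319, 2001.

[8] E. Candès and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Comm. Pure Appl. Math.*, 67, 2014.

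[9] L. Chiantini, G. Ottaviani and N. Vannieuwenhoven, On generic identifiability of symmetric tensors of subgeneric rank, *Trans. Amer. Math. Soc.*, 369, 2017.

[10] J. Comden, A. Zamzam and A. Bernstein, Data-driven moment-based distributionally robust chance-constrained optimization, arXiv:2109.08742, 2021.

[11] E. Delage and Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, *Oper. Res.*, 58, 2010.

[12] R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, *Ann. Probab.*, 48, 2020.

[13] S. Guo, H. Xu and L. Zhang, Stability analysis for mathematical programs with distributionally robust chance constraint, preprint, 2015.

[14] O. Guédon and M. Rudelson, $L_p$-moments of random vectors via majorizing measures, *Adv. Math.*, 208, 2007.

[15] U. Haagerup and S. Thorbjørnsen, Random matrices and K-theory for exact C*-algebras, *Doc. Math.*, 4, 1999.

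[16] B. Hajek, Mean stochastic comparison of diffusions, *Z. Wahrsch. Verw. Gebiete*, 68, 1985.

[17] B. Kivva and A. Potechin, Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS, preprint, 2020.

[18] V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *Int. Math. Res. Not.*, 2015.

[19] D. Kuhn, S. Shafiee and W. Wiesemann, Distributionally robust optimization, arXiv:2411.02549, 2024.

[20] Q. Li, A. Prater, L. Shen and G. Tang, A super-resolution framework for tensor decomposition, *Inf. Inference*, 11, 2022.

[21] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Ann. of Math.*, 171, 2010.

[22] J. Nie, L. Yang, S. Zhong and G. Zhou, Distributionally robust optimization with moment ambiguity sets, arXiv:2103.12315, 2021.

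[23] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[24] H. Sun and H. Xu, Convergence analysis for distributionally robust optimization and equilibrium problems, *Math. Oper. Res.*, 41, 2016.
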